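# Distinguishable Models and the MinMax Relative Redundancy for Gaussian and Bounded Memoryless Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

To a model class and a family of sources, which may lie outside the class, we attach a number $N_n$, the reciprocal of the minimum of a quadratic form in a prior. For unrestricted sources it equals the normalizer of the normalized maximum likelihood (*NML*) model. For sources in the class its logarithm is the cutoff rate. We show that in two intermediate cases it determines the minmax relative redundancy $R_n$, with no assumption of smoothness, convexity or finite dimension on the class.

For any set of Gaussian means, and Gaussian sources with the same covariance and arbitrary mean, $\ln N_n\le R_n\le\ln N_{2n}$. Neither sample size can be improved. For memoryless sources bounded by $B$ times every model, the same holds up to vanishing corrections, with the factor 2 replaced by $3+B+B\ln B$. A factor logarithmic in $n$ suffices when the class has an integrable envelope and each source is bounded by $B$ times its nearest model. The main inequality also shows that the capacity of a Gaussian channel with any input set is at most its cutoff rate at twice the signal to noise ratio.

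**Index Terms** - cutoff rate, distinguishable models, minmax bounds, misspecification, relative redundancy, stochastic complexity

## 1 Introduction

The question studied in this paper is how much it costs to compete with the best model of a class when the class is wrong. Rissanen, [17], considered two minmax problems for a class $\mathcal M$ and data generating distributions $g$ that need not belong to it. The first is

$$\inf_q\sup_g E_g\ln\frac{\sup_{f\in\mathcal M}f(X^n)}{q(X^n)}.\tag{1}$$

When $g$ is essentially unrestricted, it is solved by Shtarkov's *NML* model, [19], and its value is $\ln C_n$, where $C_n=\int\sup_f f(x^n)\,dx^n$. Following [1], Rissanen read $C_n$ as a number of distinguishable models. The second problem is that of the minmax *relative redundancy*

$$R_n=\inf_q\sup_{g\in G}\sup_{f\in\mathcal M}E_g\ln\frac{f(X^n)}{q(X^n)},\tag{2}$$

where $G\supset\mathcal M$ is a family of sources, typically memoryless. Its value lies between the ordinary minmax redundancy and $\ln C_n$.

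Problem (2) is well understood for regular classes of fixed dimension. Smooth parametric classes with restricted sources were treated in [20]. In [4] it was shown, for Gaussian means in a compact set of positive volume in $\mathbb R^k$ and all memoryless sources, that $R_n=\ln C_n-k/2+o(1)$. The motivating question in that paper was whether $R_n$ is in general nearer to the redundancy or to $\ln C_n$.

For large classes the two extremes have been described geometrically, the redundancy in [8], and both of them, for arbitrary sets of Gaussian means, in [15]. For $R_n$ itself there is a representation as a penalized channel capacity, [4], [21], which is seldom tractable. In regression it is known that misspecification can change the rates, [16].

We give a formula for $R_n$ in terms of pairs $(g,f)$ of a source and a model. Put

$$\frac1{N_n}=\inf_w\sum_{i,j}w_iw_j\left(\int\frac{g_i\,g_j}{\sqrt{f_i\,f_j}}\right)^{n},\tag{3}$$

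where $w$ ranges over the finitely supported priors on the pairs, and the integral is over a single observation. For Gaussian models and sources with a common covariance, and any set of model means, we prove

$$\ln N_n\le R_n\le\ln N_{2n}\tag{4}$$

for every $n$ and in every dimension. Both inequalities are sharp. We then prove a version of (4), with a larger factor than 2, for memoryless classes with an integrable envelope and sources that are bounded relative to the models. The lower bound is strong in the sense of [14] and [17]: under a minimizing prior, a code can fall substantially below it only on an exponentially small set of sources and sequences.

The number $N_n$ extends Rissanen's count. When all sources are admitted it is exactly $C_n$, and the minimum is reached by his canonical prior on his 'benevolent' distributions. The formula also shows that $R_n$ can be of a different order from both of its extremes. Unlike them, it cannot be found from approximate distances between the models.

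## 2 Two MinMax Problems

In this section densities are defined on whole data sequences, and every density $q$ is regarded as an ideal code. A *pair* $z=(g,f)$ consists of a source $g$ and a model $f$ with $\int g^2/f<\infty$. Write $u_z=g/\sqrt f$, with $u_z=0$ where $f=0$. Then $u_z\in L^2$ and $D(g\|f)<\infty$, so that $E_g\ln(f/q)=D(g\|q)-D(g\|f)$ is well defined.

For a nonempty set $\mathcal Z$ of pairs let

$$R(\mathcal Z)=\inf_q\sup_{(g,f)\in\mathcal Z}E_g\ln\frac fq.\tag{5}$$

The choice $\mathcal Z=G\times\mathcal M$ gives (2). The *diagonal*, which consists of the pairs $(f,f)$, gives the ordinary redundancy. All priors below have finite support. Define

$$Q(w)=\Big\|\sum_iw_iu_{z_i}\Big\|_2^2,\qquad N(\mathcal Z)=\frac1{\inf_wQ(w)}.$$

The logarithm of $N$ is the value of a second minmax problem.

**Theorem 1** *For every set $\mathcal Z$ of pairs the following hold.*

*(a) We have*

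$$\ln N(\mathcal Z)=\inf_q\sup_{(g,f)\in\mathcal Z}\Big(-2\ln E_g\sqrt{q/f}\Big)\le R(\mathcal Z).\tag{6}$$

*If $N(\mathcal Z)$ is finite, the infimum is reached by $q=h^2/\|h\|_2^2$, where $h$ is the point of least norm in the closed convex hull of the $u_z$.*

*(b) Draw $(g,f)$ from a prior $w$, and then $X$ from $g$. For every code $q$ and every $r>0$,*

$$P\Big\{\ln\frac{f(X)}{q(X)}\le\ln\frac1{Q(w)}-r\Big\}\le e^{-r/2}.\tag{7}$$

*The pairs with $E_g\ln(f/q)\le\ln(1/Q(w))-r$ also have prior probability at most $e^{-r/2}$.*

*(c) Let $\mathcal Z$ consist of all pairs with $f\in\mathcal M$, and suppose that $\sup_{f\in\mathcal M}f$ is the supremum over a countable subclass. Then $N(\mathcal Z)=C_n$.*

**Proof:** Since $E_g\sqrt{q/f}=\langle\sqrt q,u_z\rangle$, the Cauchy-Schwarz inequality gives

$$\sum_iw_iE_{g_i}\sqrt{q/f_i}\le\sqrt{Q(w)}.\tag{8}$$

Hence the minmax value in (6) is at least $\ln N$. If $N$ is finite, then $h\ge0$, $\|h\|_2^2=1/N$, and $\langle h,u_z\rangle\ge\|h\|_2^2$ for every $z$. The stated code therefore has $E_g\sqrt{q/f}\ge N^{-1/2}$ for every pair, which proves the equality in (6). Jensen's inequality gives

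$$-2\ln E_g\sqrt{q/f}\le E_g\ln(f/q),$$

and (a) follows. Both claims in (b) result from (8) by Markov's inequality, the second with the help of the last display.

For (c), the *NML* code shows that $\ln N\le R\le\ln C_n$. Conversely, take models $f_1,\dots,f_m$, and partition the sequences into sets $S_j$ on which $f_j$ has the largest likelihood. Let $p_j=\int_{S_j}f_j$, omit the indexes with $p_j=0$, and put

$$g_j=\frac{f_j1_{S_j}}{p_j},\qquad w_j=\frac{p_j}{\sum_ip_i}.$$

The functions $g_j/\sqrt{f_j}$ are orthogonal, with squared norms $1/p_j$. Thus $1/Q(w)=\sum_jp_j=\int\max_jf_j$. Let $m$ increase to finish the proof. ∎

The $g_j$ in this proof are the benevolent distributions of [17], and $w$ is the canonical prior. For a finite class the code in (a) is then the *NML* model. On the diagonal, $\ln N$ is the cutoff rate of the channel from the models to the data, [6], and $N$ is a maximum diversity in the sense of [12].

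For the upper bounds we need the representation of $R$ as a penalized capacity. With the pair $Z$ drawn from $w$, put

$$J(w)=I(Z;X)-\sum_iw_iD(g_i\|f_i).$$

**Lemma 1** $R(\mathcal Z)=\sup_wJ(w)$.

This form of the redundancy-capacity theorem is known, see [10], [4] and [21]. Appendix B has a proof in the generality used here.

## 3 Matching Upper Bound

From now on sources and models are memoryless, and a pair is specified by its densities for one observation. We write $R_n$ for (5) with $n$ observations. For real $s>0$ let

$$K(z,z')=\int\frac{gg'}{\sqrt{ff'}},\qquad\frac1{N_s}=\inf_w\sum_{i,j}w_iw_jK(z_i,z_j)^s.$$

For $s=n$ this is the number $N$ of the previous section, so that $\ln N_n\le R_n$. By Jensen's inequality,

$$\ln N_{\kappa n}\le\kappa\ln N_n\qquad\text{for }\kappa\ge1.\tag{9}$$

The difficulty in bounding $R_n$ from above is that the two terms of $J$ can both be far larger than their difference. A bound on the mutual information that loses a constant factor is therefore of no use. The following inequality preserves the cancellation.

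**Lemma 2** *Let $\mu_1,\dots,\mu_m$ be points of a Euclidean space, and let the index $Z$ have distribution $w$. Let $Y_t=t\mu_Z+\beta_t$, where $\beta$ is an independent standard Brownian motion. For any real numbers $c_1,\dots,c_m$ there is a prior $\nu$ such that*

$$I(Z;Y_t)-2\sum_iw_ic_i\le-\ln\sum_{i,j}\nu_i\nu_j\exp\Big(c_i+c_j-\frac t4|\mu_i-\mu_j|^2\Big).\tag{10}$$

**Proof:** We may assume that every $w_i$ is positive. For $s\ge0$ the matrix $G_{ij}(s)=\exp(-s|\mu_i-\mu_j|^2/4)$ is positive semidefinite. For a positive vector $p$ write $H(p)=-\sum_ip_i\ln p_i$, and define

$$U_s(p)=H(p)+1+\max_{b\in\mathbb R^m}\Big\{2\sum_ip_ib_i-\sum_{i,j}e^{b_i+b_j}G_{ij}(s)\Big\}.\tag{11}$$

The diagonal terms make the expression in braces strictly concave, and they make it tend to $-\infty$ as $|b|\to\infty$. At its unique maximizer the symmetric positive semidefinite matrix

$$\Gamma_{ij}=e^{b_i+b_j}G_{ij}(s)$$

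has row sums $p_i$. The Hessian in $b$ there is $-2(P+\Gamma)$, where $P=\operatorname{diag}(p)$. By the implicit function theorem $U$ is smooth in $(s,p)$, and $\partial b/\partial p=(P+\Gamma)^{-1}$. The gradient of the maximum with respect to $p$ is $2b$. Therefore

$$\partial_sU=\frac14\sum_{i,j}\Gamma_{ij}|\mu_i-\mu_j|^2,\qquad\nabla_p^2U=2(P+\Gamma)^{-1}-P^{-1}.\tag{12}$$

For a probability vector $p$ the maximizer at $s=0$ is $b_i=\ln p_i$, so that $U_0(p)=-H(p)$. Dropping the off-diagonal terms in (11) gives $U_s(p)\le0$. Since $U$ is nondecreasing in $s$, it lies between $-\ln m$ and $0$ on the probability vectors.

The matrix $S=P^{-1/2}\Gamma P^{-1/2}$ is positive semidefinite and similar to a stochastic matrix. Its eigenvalues thus lie in $[0,1]$, and

$$2(I+S)^{-1}-I=(I-S)(I+S)^{-1}\preceq I-S.$$

Consequently, for every $x\in\mathbb R^m$,

$$(Px)^{\mathsf T}\,\nabla_p^2U\,(Px)\le x^{\mathsf T}(P-\Gamma)x=\frac12\sum_{i,j}\Gamma_{ij}(x_i-x_j)^2.\tag{13}$$

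Now let $p(\tau)$ be the posterior distribution of $Z$ at time $\tau$. Its entries are proportional to $w_i\exp(\langle\mu_i,Y_\tau\rangle-\tau|\mu_i|^2/2)$. It satisfies the filtering equation, [13],

$$dp_i=p_i\,\langle\mu_i-\bar\mu,\,d\tilde\beta\rangle,\qquad\bar\mu=\sum_jp_j\mu_j,$$

where $\tilde\beta$ is a standard Brownian motion. Apply Itô's formula to $U_{t-\tau}(p(\tau))$, and use (13) for each coordinate of the vectors $\mu_i-\bar\mu$. The second order term is at most $\frac14\sum_{i,j}\Gamma_{ij}|\mu_i-\mu_j|^2$. By (12) the time derivative is the negative of this sum. The process is therefore a local supermartingale, and, being bounded, a supermartingale. This gives $-EH(p(t))\le U_t(w)$.

Let $b$ be the maximizer in (11) at $(t,w)$. The entries of the corresponding $\Gamma$ sum to one, so that

$$I(Z;Y_t)=H(w)-EH(p(t))\le2\sum_iw_i\ln\frac{e^{b_i}}{w_i}.\tag{14}$$

Put $V=\sum_ie^{b_i-c_i}$ and $\nu_i=e^{b_i-c_i}/V$. By (14) and Jensen's inequality the left hand side of (10) is at most $2\ln V$. The double sum in (10) equals $V^{-2}\sum_{i,j}\Gamma_{ij}=V^{-2}$. ∎

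The right hand side of (14) is the cost of an entropy regularized transport of $w$ to itself. Such quantities occur in the expurgated error exponent, [2], and their concavity for positive definite kernels is used in [5]. Following a functional along the posterior is the method of stochastic localization, [3]. The closest earlier inequality we know is Samorodnitsky's, [18], which bounds the weight distribution of a binary linear code by its performance on the erasure channel.

Consider first normal densities with unit covariance in $\mathbb R^k$. A pair is given by the mean $\mu$ of the source and the mean $\theta$ of the model. We allow $k=\infty$, with square summable means and densities taken relative to the distribution of the noise. With $v=\mu-\theta$, completing the square gives

$$\ln K(z,z')=\frac12|v|^2+\frac12|v'|^2-\frac18\big|(\theta+2v)-(\theta'+2v')\big|^2.\tag{15}$$

**Theorem 2** *Let $\mathcal Z$ be a set of Gaussian pairs that contains $((\mu+\theta)/2,\theta)$ whenever it contains $(\mu,\theta)$. Then, for every $n\ge1$,*

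$$\ln N_n\le R_n\le\ln N_{2n}\le2\ln N_n.\tag{16}$$

*In particular, (16) holds when $\theta$ ranges over an arbitrary set $\Theta$ and $\mu$ is unrestricted. In that case the first inequality fails for some $\Theta$ if $N_n$ is replaced by $N_s$ with $s>n$. The second fails for some $\Theta$ if $N_{2n}$ is replaced by $N_s$ with $s<2n$.*

**Proof:** The first and the last inequality are Theorem 1 and (9). The sum of the observations is a sufficient statistic, distributed as $Y_n$ in Lemma 2. For $n$ observations the divergence of a source from its model is $n|v|^2/2$. Lemma 2 with $c_i=n|v_i|^2/4$ therefore gives, for every $w$, a prior $\nu$ with

$$J(w)\le-\ln\sum_{i,j}\nu_i\nu_j\exp\Big[\frac n4\big(|v_i|^2+|v_j|^2-|\mu_i-\mu_j|^2\big)\Big].$$

By (15) the exponential is $K^{2n}$, evaluated at the pairs $(\theta_i+v_i/2,\theta_i)$ and $(\theta_j+v_j/2,\theta_j)$. These belong to $\mathcal Z$. Hence $J(w)\le\ln N_{2n}$, and Lemma 1 gives (16). The claims of sharpness are proved in Examples 1 and 2. ∎

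In the examples $\mu$ is unrestricted. Put $\vartheta=\sqrt s\,\theta/2$ and $y=\sqrt s(\mu-\theta/2)$. Then (15) reads

$$K(z,z')^s=e^{\langle y,y'\rangle-\phi(z)-\phi(z')},\qquad\phi(z)=\langle\vartheta,y\rangle-\frac12|\vartheta|^2.$$

Any prior bounds $N_s$ from below. For an upper bound, let $\sigma$ be a positive measure such that $\int e^{\langle x,y\rangle}\sigma(dx)\ge e^{\phi(z)}$ for all pairs. Apply the Cauchy-Schwarz inequality for the positive semidefinite kernel $e^{\langle x,y\rangle}$ to the measures $\sigma$ and $\sum_iw_ie^{-\phi(z_i)}\delta_{y_i}$. It gives

$$N_s\le\iint e^{\langle x,x'\rangle}\sigma(dx)\,\sigma(dx').\tag{17}$$

**Example 1:** Let $\Theta$ consist of two points at distance $d$. The uniform prior on the two diagonal pairs gives $\ln N_s\ge\ln2-e^{-sd^2/8}$. On the other hand $R_n\le\ln C_n=\ln(2-2\eta)\le\ln2-\eta$, where $\eta$ is the standard normal tail probability at $d\sqrt n/2$. Since $\ln\eta\sim-nd^2/8$ as $d\to\infty$, we get $\ln N_s>R_n$ for any $s>n$ and large $d$.

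**Example 2:** Let $\Theta=\{ae_1,\dots,ae_M\}$, where the $e_j$ are orthonormal. Write $L=\sqrt{\ln M}$ and $\rho=a\sqrt s/2$. For $\rho\le L$,

$$2\rho L-\rho^2-\ln2\le\ln N_s\le2\rho L-\rho^2+\ln5.\tag{18}$$

The lower bound comes from the uniform prior on the pairs with $\vartheta=\rho e_j$ and $y=Le_j$. The upper bound is (17) with

$$\sigma=e^{\rho L-\rho^2/2}\Big(\delta_0+\frac1M\sum_j\delta_{Le_j}\Big),$$

which is admissible because $e^{\rho(x-L)}\le1+e^{L(x-L)}$ for all real $x$.

Now choose $a$ so that $na^2/2=\ln M$. The coding theorem for orthogonal signals, [6], and Lemma 1 give $R_n\ge(1-o(1))\ln M$ as $M\to\infty$. For $s<2n$, however, (18) gives

$$\ln N_s\le\Big[1-\big(1-\sqrt{s/2n}\big)^2\Big]\ln M+\ln5,$$

which is smaller for large $M$.

**Example 3:** Let $\Theta$ be the ball of radius $a$ about the origin of $\mathbb R^k$. Let $\rho=a\sqrt s/2$, and suppose that $\lambda=(\rho^2/k)^{1/3}\le1/2$. Then

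$$\rho^{4/3}k^{1/3}\le\ln N_s\le2\rho^{4/3}k^{1/3},\tag{19}$$

where $\rho^{4/3}k^{1/3}=k\lambda^2$. For the lower bound take $y$ uniform on $\{\pm\sqrt\lambda\}^k$ and $\vartheta=\rho y/|y|$. This gives

$$\ln N_s\ge2k\lambda^2-k\lambda^3-k\ln\cosh\lambda\ge k\lambda^2.$$

For the upper bound note that $\phi\le\rho|y|\le\lambda|y|^2/2+\rho^2/(2\lambda)$. We may thus take $\sigma$ to be $e^{\rho^2/(2\lambda)}$ times the centered normal distribution with covariance $\lambda I$. Then (17) gives $\ln N_s\le k\lambda^2-\frac k2\ln(1-\lambda^2)\le2k\lambda^2$.

We turn to memoryless classes on an arbitrary alphabet. Call $\mathcal Z$ *star-shaped* if with $(g,f)$ it contains $((1-\alpha)f+\alpha g,f)$ for all $0\le\alpha\le1$. The diagonal is star-shaped, and so is $G\times\mathcal M$ for any convex $G\supset\mathcal M$.

Another instance is the set of all pairs in which $f$ maximizes $E_g\ln f$ over the class and $g\le Bf$. Indeed, a model that is best both for $g$ and for $f$ is best for their mixtures. This set gives problem (2) for all the sources that are bounded by $B$ times their nearest model. In none of these cases need $\mathcal M$ be convex.

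**Theorem 3** *Let $\mathcal Z$ be star-shaped, let $B\ge1$ and $n\ge9$, and put $\delta_n=2\sqrt{(\ln n)/n}$. Assume one of the following.*

*(a) Every source occurring in $\mathcal Z$ is at most $B$ times every model occurring in $\mathcal Z$. Put $\kappa=3+B+B\ln B$.*

*(b) Every pair satisfies $g\le Bf$, and all the models are bounded by a function $F$ with $A=\int F<\infty$. Put $\kappa=1+B+B\ln(ABn^2)$.*

*Then*

$$\ln N_n\le R_n\le\frac{\ln N_{\kappa n}+2\kappa/n}{1-\delta_n}.\tag{20}$$

Appendix A contains the proof.

**Discussion.** The envelope condition in (b) amounts to finiteness of the *NML* normalizer for a single observation. The logarithm in (b) cannot be removed. For $j=1,\dots,n$ let $f_j$ give probability $1/n$ to the symbol $j$ and the rest to the symbol $0$, and take the diagonal. Then $B=1$ and $A<2$. Since $K\ge1-1/n$, we have $\ln N_{\kappa n}\le2\kappa$, while the uniform prior gives $R_n\ge(1-1/e)\ln n$.

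The upper bounds have two limitations. They do not cover completely arbitrary memoryless sources, which are allowed in [4] for one parametric class. Also, they are attained by the minmax code of Lemma 1, a limit of mixtures. We do not show that the explicit code of Theorem 1 attains them.

Theorem 2 has content even on the diagonal. It then says that, for any set of allowed inputs, the capacity of a Gaussian channel is at most its cutoff rate at twice the signal to noise ratio. The familiar gap of 3 dB for orthogonal signals is thus the largest possible. The upper bound on mutual information in [8] gives the same statement with the factor 4, which would not preserve the cancellation in $J$.

Lemma 2 also bears on signal detection. Let $P_0$ be the distribution of $n$ observations of pure noise, and let $P_w$ be the mixture obtained when the mean is drawn from $w$. For any set of signals, with the infima taken over the priors on that set,

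$$\inf_w\ln\sum_{i,j}w_iw_je^{\frac n2\langle\mu_i,\mu_j\rangle}\le\inf_wD(P_w\|P_0)\le\inf_w\ln\sum_{i,j}w_iw_je^{n\langle\mu_i,\mu_j\rangle}.\tag{21}$$

The right hand inequality is Jensen's, and it underlies the second moment method for proving that signals cannot be detected, [9]. The left hand one is (10) with $c_i=n|\mu_i|^2/4$, because $D(P_w\|P_0)=2\sum_iw_ic_i-I(Z;Y_n)$. Hence the second moment method, with the best prior, always finds the least divergence to within a factor 2 in the sample size.

## 4 Distinguishability and Information

For $M$ models with disjoint supports, each paired with itself, $N_n=M$. In general $N_n$ counts pairs, with a discount for the overlaps of the vectors $g/\sqrt f$. It grows as more sources are admitted, and by Theorem 1 it ends at $C_n$. If $\ln C_n$ is taken as the information that the class can extract from arbitrary data, as proposed in [17], then $\ln N_n$ plays the same role for a given family of sources.

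In the Gaussian case this reading has a precise coding content. One code has mean excess length at most $\ln N_{2n}$ for every source. Under a prior that attains $N_n$, no code has excess length below $\ln N_n-r$, except with probability $e^{-r/2}$.

The choice of sources can change the order of this information. In Example 3 fix $n$ and $a$, and let $k$ grow. The ordinary redundancy is at most $na^2/2$, as we see by coding with the center of the ball. By (16) and (19), $R_n$ is of the order $k^{1/3}$. Finally, with $\xi$ standard normal, Jensen's inequality gives

$$\ln C_n=\ln E\sup_{\theta\in\Theta}e^{\sqrt n\langle\theta,\xi\rangle-n|\theta|^2/2}\ge a\sqrt n\,E|\xi|-\frac{na^2}2,$$

which is of the order $k^{1/2}$. For Gaussian sources, then, the relative redundancy need not be comparable to either of the two quantities between which it lies.

The examples also explain why the formula involves exact inner products. Fix $na^2=4$ and a small $\epsilon>0$. For the $M$ orthogonal points of Example 2 we have $R_n\ge2\sqrt{\ln M}-2$. A random choice of signs gives $M$ unit vectors in dimension $k=O(\epsilon^{-2}\ln M)$ whose inner products are at most $\epsilon$ in absolute value. Multiplied by $a$, they form a second class, whose distances agree with those of the first within a factor $1\pm\epsilon$. This class lies in the ball of Example 3, so that

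$$R_n=O\big((\epsilon^{-2}\ln M)^{1/3}\big).$$

The ratio of the two relative redundancies is unbounded as $M$ grows, and it remains so if either sample size is multiplied by a constant. Both the redundancy and $\ln C_n$ are described, up to constant factors, by covering numbers and chaining functionals of the class, [15]. No quantity that is stable under small distortions of the distances between the models can do the same for $R_n$.

### Appendix A.

Proof of Theorem 3. The lower bound is Theorem 1. For the upper bound we replace the observations gradually by Gaussian ones, in the spirit of the channel comparisons of [11], and then apply Lemma 2.

Since $\mathcal Z$ is star-shaped, every model also occurs as a source. In case (a) we may therefore take $F$ to be $B$ times a fixed model, with $A=B$. In both cases $\ln(AB)\le\kappa$. Put

$$t_0=(1-\delta_n)n,\qquad\alpha=\frac{t_0}{\kappa n}\le\frac1\kappa,$$

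where $t_0>0$ because $n\ge9$. Let $\epsilon=0$ in case (a), and $\epsilon^2=1/(ABn^2)$ in case (b).

Fix a prior $w$ on pairs $(g_i,f_i)$, and define

$$u_i=\frac{(1-\alpha)f_i+\alpha g_i}{\sqrt{f_i}},\qquad\bar D=\sum_iw_iD(g_i\|f_i)\le\ln B,\qquad J_m=I(Z;X^m)-m\bar D.$$

By Lemma 1 it is enough to bound $J_n$.

*Step 1: a Poisson sample size.* The observations are conditionally independent and identically distributed, so that $I(Z;X^m)$ is nondecreasing and concave in $m$. Thus $J_m\ge(m/n)J_n$ for $m\le n$, and $J_m\ge J_n-(m-n)\ln B$ for $m>n$. Coding each observation with $F/A$ shows that $J_n\le R_n\le n\ln A$. For all $m$, therefore,

$$J_m\ge\frac mnJ_n-(m-n)_+\ln(AB).$$

Let $T$ be Poisson with mean $t_0$. Chernoff's bound gives

$$E(T-n)_+\le t_0P\{T\ge n\}\le ne^{-n\delta_n^2/2}=\frac1n.$$

It follows that

$$(1-\delta_n)J_n\le EJ_T+\kappa/n.\tag{22}$$

*Step 2: one observation.* Let $p$ be any distribution on the same pairs, and write $\bar g=\sum_ip_ig_i$ and $\bar u=\sum_ip_iu_i$. We claim that

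$$\sum_ip_i\int g_i\ln\frac{f_i}{\bar g}\le\frac1\alpha\Big[\sum_ip_i\big(\|u_i-\bar u\|_2^2-\|u_i-\sqrt{f_i}\|_2^2\big)+\epsilon^2A\Big].\tag{23}$$

Let $h=\bar u+\epsilon\sqrt F$. Since $\int\bar g\ln(h^2/\bar g)\le\int h^2-1$, the left hand side of (23) is at most

$$\sum_ip_i\int\Big(g_i\ln\frac{f_i}{h^2}-f_i+h^2\Big).$$

Also $\sum_ip_i\|u_i-h\|_2^2=\sum_ip_i\|u_i-\bar u\|_2^2+\epsilon^2A$. Dropping the index $i$, it thus suffices to prove pointwise that

$$g\ln\frac f{h^2}-f+h^2\le\frac1\alpha\Big[(u-h)^2-(u-\sqrt f)^2\Big].\tag{24}$$

Where $f=0$ we have $g=u=0$, and (24) holds because $\alpha\le1$. Elsewhere put $r=g/f\le B$ and $y=h/\sqrt f$. After division by $f$, the two sides of (24) are

$$2r(y-1-\ln y)+(y-1)^2-2(r-1)(y-1)\qquad\text{and}\qquad\frac{(y-1)^2}\alpha-2(r-1)(y-1).$$

If $0<y_0\le1$ and $y\ge y_0$, then

$$y-1-\ln y\le\Big(\frac12+\ln\frac1{y_0}\Big)(y-1)^2.$$

For $y\ge1$ this follows from Taylor's formula, and for $y<1$ from a comparison of the power series in $1-y$. Hence (24) holds if $y$ has a lower bound $y_0$ such that

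$$1+B+2B\ln(1/y_0)\le\kappa.\tag{25}$$

In case (b) take $y_0=\epsilon$, which gives equality in (25). In case (a) every $u_j$ is at least $(1-\alpha)\sqrt{f_j}\ge(1-\alpha)\sqrt{f/B}$, so that we may take $y_0=(1-\alpha)/\sqrt B$. Then (25) follows from $-\ln(1-\alpha)\le1/(\kappa-1)\le1/B$. This proves (23).

*Step 3: interpolation.* Regard the $u_i$ as points of the finite dimensional Euclidean space they span. Let $Y_s=su_Z+\beta_s$, and let $T_t$ be a Poisson process of unit rate. The processes $\beta$ and $T_t$ are independent of each other and of everything else. Define

$$\Psi(t,s)=I(Z;X^{T_t},Y_s\mid T_t)-t\bar D-\frac s2\sum_iw_i\|u_i-\sqrt{f_i}\|_2^2.$$

The first term is a Poisson average of the functions $I(Z;X^m,Y_s)$. These are bounded by $H(w)$. By [7] their derivatives in $s$ are half the minimum mean square errors in estimating $u_Z$, which are continuous and uniformly bounded. Thus $\Psi$ is continuously differentiable.

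Let $p$ be the posterior of $Z$ given the observations at $(t,s)$, so that $Ep=w$. Differentiation gives

$$\partial_t\Psi=E\sum_ip_iD(g_i\|\bar g)-\bar D=E\sum_ip_i\int g_i\ln\frac{f_i}{\bar g},$$

$$\partial_s\Psi=\frac12E\sum_ip_i\big(\|u_i-\bar u\|_2^2-\|u_i-\sqrt{f_i}\|_2^2\big).$$

By (23), $\partial_t\Psi\le(2/\alpha)\partial_s\Psi+\epsilon^2A/\alpha$. Integrate along the segment from $(0,2t_0/\alpha)$ to $(t_0,0)$. Since $t_0/\alpha=\kappa n$ and $\epsilon^2A\le n^{-2}$, we obtain

$$EJ_T=\Psi(t_0,0)\le\Psi(0,2\kappa n)+\kappa/n.\tag{26}$$

*Step 4: the Gaussian bound.* We have $\langle u_i,\sqrt{f_i}\rangle=1$, and so $\|u_i-\sqrt{f_i}\|_2^2=\|u_i\|_2^2-1$. Apply Lemma 2 to the points $u_i$, with time $2\kappa n$ and $c_i=\frac{\kappa n}2(\|u_i\|_2^2-1)$. It yields a prior $\nu$ such that

$$\Psi(0,2\kappa n)\le-\ln\sum_{i,j}\nu_i\nu_je^{\kappa n(\langle u_i,u_j\rangle-1)}\le-\ln\sum_{i,j}\nu_i\nu_j\langle u_i,u_j\rangle^{\kappa n}\le\ln N_{\kappa n}.$$

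The second inequality uses $e^{x-1}\ge x$. The third holds because $\langle u_i,u_j\rangle$ is the kernel $K$ at two pairs of the star-shaped set $\mathcal Z$. Together with (22) and (26) this proves (20). ∎

### Appendix B.

Proof of Lemma 1, by the argument of [10]. Write $\bar g_w=\sum_iw_ig_i$ and $J^*=\sup_wJ(w)$. For every density $q$,

$$\sum_iw_i\big[D(g_i\|q)-D(g_i\|f_i)\big]=J(w)+D(\bar g_w\|q).\tag{27}$$

Hence $R\ge J^*$, and we may assume that $J^*$ is finite. Choose priors $w^{(m)}$ with $J(w^{(m)})\ge J^*-m^{-2}$, and let $q_m$ be their mixtures. Apply (27) to $w^{(m)}$ and to $w^{(l)}$, with $q=(q_m+q_l)/2$. The average of the left hand sides is the value of $J$ at the average prior, which is at most $J^*$. Thus

$$D(q_m\|q)+D(q_l\|q)\le m^{-2}+l^{-2}.$$

By Pinsker's inequality $q_m$ converges in $L^1$ to a density $q^*$.

Fix a pair $z=(g,f)$. Let $q'_m$ be the mixture under the prior $(1-1/m)w^{(m)}+(1/m)\delta_z$. By (27),

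$$J^*\ge\Big(1-\frac1m\Big)J(w^{(m)})+\frac1m\big[D(g\|q'_m)-D(g\|f)\big].$$

It follows that $D(g\|q'_m)-D(g\|f)\le J^*+1/m$. Since $q'_m\to q^*$ in $L^1$ and the divergence is lower semicontinuous, $E_g\ln(f/q^*)\le J^*$ for every pair. ∎
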